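# A strongly polynomial almost quadratic algorithm for uncapacitated minimum cost flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical scaling algorithms for minimum cost flow may scan the whole network for each augmentation. Even their strongly polynomial versions have cubic time bounds on dense uncapacitated networks. We describe a randomized algorithm that solves the uncapacitated minimum cost flow problem on $n$ nodes exactly, in $n^{2+o(1)}$ expected time. Costs and supplies are arbitrary real numbers, provided that the problem is feasible and has no negative cycle. In particular, the transportation problem with real data is solved in time almost linear in the size of a square cost matrix.

**Keywords:** network flow, minimum cost flow, transportation problem, scaling technique, strongly polynomial algorithm.

## 1. Introduction

Consider a directed network $G=(N,A)$ with $n$ nodes and $m$ arcs. Arc $(x,y)$ has a real cost $b(x,y)$ and node $x$ has a real supply $v(x)$. For a vector $f$ on the arcs, $\partial f(x)$ denotes outflow minus inflow at $x$. The uncapacitated minimum cost flow problem is

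$$\text{minimize } \sum_{(x,y)\in A} b(x,y)f(x,y)\quad\text{subject to}\quad \partial f=v,\quad f\ge 0 .$$

Its bipartite case is the transportation problem. We make two assumptions:

1. A feasible flow exists.
2. No directed cycle has negative cost.

We do not assume integrality. Time counts additions, subtractions, halvings and comparisons of real numbers, together with all operations on words of $O(\log n)$ bits.

For node potentials $\pi$, the reduced cost of an arc is $b^\pi(x,y)=b(x,y)-\pi(x)+\pi(y)$. The arc is *tight* if this is zero.

THEOREM 1.1 (see Ahuja, Magnanti and Orlin, 1993) *A feasible flow is optimal exactly when there are potentials with $b^\pi\ge0$ for which it uses only tight arcs.*

We call such potentials optimal.

Capacity scaling goes back to Edmonds and Karp (1972). Ciupală (2005) applied it to the out-of-kilter algorithm and obtained $O(m\log\bar c)$ shortest path computations for integer capacities and supplies bounded by $\bar c$. This leaves two expenses: the bound grows with the numbers, and each shortest path computation may examine every arc.

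Tardos (1985) removed the first expense. For uncapacitated networks, Orlin (1993) obtained $O(n\log n\,(m+n\log n))$ time, which is $O(n^3\log n)$ for dense networks. We know of no published strongly polynomial bound $O(n^{3-\delta})$ for this problem.

The second expense was removed by van den Brand et al. (2021) and Chen et al. (2022); see also Haeupler, Jiang and Saranurak (2026) and arXiv:2612.21496. These algorithms take integer data, and their bounds again depend on the numbers.

We remove both expenses at once, obtaining $n^{2+o(1)}$ expected time (Theorem 4.6). The exponent is optimal, since the costs of a dense network must be read. Section 2 states the tools we use. Section 3 handles real supplies and small integer costs in almost linear time. Section 4 reduces real costs to such problems, with $n^{2+o(1)}$ arcs in total.

## 2. Three known tools

In Theorems 2.1 and 2.2 the graph is undirected and has $O(m)$ edges. An edge $e$ has a length $\ell_e>0$, and a gradient whose sign depends on the direction of traversal. These numbers have $O(\log m)$ bits. The *ratio* of a cycle is its gradient divided by its length. The following statements hold for some $\alpha=m^{o(1)}$, and we take $\alpha\ge\log m$.

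THEOREM 2.1 (Chen et al., 2024) *For a tolerance $\sigma>0$, a deterministic data structure stores a flow value on each edge and supports these operations in amortized time $\alpha$:*

- *inserting, deleting or updating an edge, or reading its value;*
- *finding a cycle whose ratio is at most $1/\alpha$ times the minimum ratio.*

*It pushes $\eta$ units along this cycle, of length $L$, in amortized time $\alpha(1+\eta L/\sigma)$. After a push, it reports every edge whose value has changed by at least $\sigma/\ell_e$ since its last report or update.*

The cycle is represented implicitly by forest paths, and pushes and reports use dynamic trees. By running the structure with tolerance $\sigma/2$ and reading the reported values, we may assume that no edge is reported before it has changed by $\sigma/(2\ell_e)$. Rebuilding after every $m$ operations permits arbitrarily long sequences.

THEOREM 2.2 (Kyng, Meierhans and Probst Gutenberg, 2024) *Under insertions and deletions of edges and terminals, one can deterministically maintain, in time $\alpha$ per update, a graph of size at most $\alpha(k+1)$ containing the $k$ current terminals. Distances between terminals in it are between $1$ and $\alpha$ times the true distances.*

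Both structures are initialized in time $\alpha m$.

THEOREM 2.3 (van den Brand et al., 2023) *A minimum cost flow problem with $k\le m^2$ arcs and integer data of $O(\log m)$ bits can be solved deterministically in time $\alpha k$. The same holds for negative cycle detection and for shortest paths with possibly negative lengths.*

## 3. The scaling algorithm for small integer costs

In this section the network is strongly connected, $m$ is large, and the costs are integers of absolute value $m^{O(1)}$. The supplies are real.

We use $\Delta$-scaling phases and contract arcs of large flow, as in Orlin (1993). Instead of augmenting along shortest paths, we keep a positive flow close to the minimizer of a barrier function by cancelling cycles of small ratio. That technique is due to Chen et al. (2022), and Chen et al. (2024) combine it with contractions. Our task is to make one barrier function pay for all the phases together.

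For the analysis, fix an optimal flow $f^*$ and integral optimal potentials with reduced cost vector $s^*$. Every arc lies on a directed cycle. Hence there is $X=m^{O(1)}$ such that $\|s\|_1\le X$ for every nonnegative reduced cost vector $s$.

Let $M=m^3$, let $\theta$ be the largest power of two below $1/(m^6X)$, and put

$$\beta=1+\alpha^2,\qquad R=2^{\lceil\sqrt{\log m\log\beta}\rceil},\qquad d=\Big\lceil \frac{C\log m}{\log R}\Big\rceil,$$

$$\kappa=\frac{\beta^{-d-2}}{d+1},\qquad \sigma=\frac{\kappa}{8\alpha(d+4)},$$

where $C$ is a large constant. Then $R$, $\beta^d$ and $1/\sigma$ are $m^{o(1)}$. All numbers other than the supplies and $\Delta$ are kept with $O(\log m)$ bits. Their rounding errors can be made smaller than any fixed power of $1/m$ and are absorbed in the estimates below.

The algorithm works in the contracted network, where the supplies of merged nodes are added. Each remaining arc has a flow $f_e>0$ and a length $\ell_e$ close to $1/f_e$. Write

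$$\|u\|=\sum_e\ell_e|u_e|,\qquad \operatorname{opt}(g)=\min\{\|u\|:\partial u=g\}.$$

To *refresh* $e$ means to contract it if $f_e\ge M$, and otherwise to set $f_e:=\max(f_e,\theta)$ and $\ell_e:=1/f_e$.

We keep the structure of Theorem 2.2 and $d+2$ copies of the structure of Theorem 2.1. The copy $\mathcal D$ has gradients $b_e-\ell_e$. The copies $\mathcal D_0,\dots,\mathcal D_d$ have zero gradients. A spanning forest of the contracted arcs remains in all structures with lengths $1/(nM)$, and with gradients $b_e$ in $\mathcal D$. This changes lengths of simple paths and cycles of the contracted network by a factor of at most two, which we absorb in $\alpha$.

LEMMA 3.1 *Let $g$ have $k$ nonzero entries, with sum zero, and let $\delta>0$. There is a flow $r$ with $\partial r=g$, consisting of paths of total weighted length at most $\alpha^2\operatorname{opt}(g)$, such that $\delta r$ can be added to $\mathcal D_i$ in time $m^{o(1)}(1+k+\delta\operatorname{opt}(g))$.*

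*Proof.* Make the $k$ nodes terminals in Theorem 2.2, and route $g$ optimally in the small graph by Theorem 2.3. A path decomposition with dynamic trees (Sleator and Tarjan, 1983) gives $m^{o(1)}(k+1)$ terminal pairs with amounts. Their weighted distances sum to at most $\alpha\operatorname{opt}(g)$.

For each pair, insert into $\mathcal D_i$ a return edge of gradient $-1$ and negligible length. The cycle found gives an $\alpha$-approximate shortest path. Push $\delta$ times the amount through the return edge, then delete that edge. ■

We call this operation *routing* $g$. The algorithm is as follows.

```
ALGORITHM SUPPLY SCALING;
BEGIN
  f := θ on every arc; Δ := ∞; refresh all arcs; CENTRE;
  WHILE some node has nonzero supply DO
  BEGIN
    Δ := min{Δ, max |v(x)|/θ};
    g := v/Δ, rounded towards zero to multiples of θ;
    correct one entry of g so that the entries sum to zero;
    MOVE(0, ∅);
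    refresh again every arc refreshed in this phase; CENTRE;
    Δ := Δ/2;
  END;
  return potentials with b^π ≥ 0 that make all contracted arcs tight;
END.

PROCEDURE CENTRE;
  WHILE the cycle found by 𝒟 has ratio at most −κ/α DO
  BEGIN
    augment f by σ/L units along it, where L is its length;
    refresh the reported arcs;
  END;

PROCEDURE MOVE(i, F);
BEGIN
  δ := R^(−i);
  IF i = 0 THEN obtain u^0 by routing g in 𝒟_0
  ELSE BEGIN
    let w be the restriction of u^(i−1) to F;
    obtain r by routing ∂w in 𝒟_i;  u^i := u^(i−1) − w + r;
  END;
  refresh the reported arcs, and each e in F
    with |ℓ_e f_e − 1| > σ or δ ℓ_e |u^i_e| > σ;
  CENTRE;
  IF i = d or no arc has been refreshed in this call THEN f := f + δ u^i
  ELSE R times DO MOVE(i+1, arcs refreshed since this call began);
END;
```

The assignment $f:=f+\delta u^i$ is implicit. We regard it as a continuous *motion* of duration $\delta$. Always $\partial u^i=g$, and the motions of a phase have total duration one.

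Introduce a multiplier $t$, initially zero. It rises continuously to $1/\Delta$ in the first statement of a phase, with $f$ unchanged. It then rises uniformly to $2/\Delta$ during the motions of the phase.

We analyse the run while it has made at most $m^2$ calls, pushes and refreshes, assuming inductively that all arcs contracted so far have $s^*_e=0$. The proof of Theorem 3.3 justifies both restrictions. A phase introduces an imbalance error $O(n\theta)$ and a refresh an error $O(\theta)$. Thus

$$\|\partial f-tv\|_1=O(m^3\theta).\tag{1}$$

Give a call of level $0$ the weight $\nu=\alpha^2\operatorname{opt}(g)$. Give any other call the weight

$$\nu=\beta\nu_{\rm parent}+\alpha^2\operatorname{opt}(g).\tag{2}$$

Here $\operatorname{opt}(g)$ is evaluated when the call starts.

Lengths outside $F$ have not changed since the parent started. By induction, $\|u^{i-1}-w\|\le\nu_{\rm parent}$, and so $\operatorname{opt}(\partial w)\le\operatorname{opt}(g)+\nu_{\rm parent}$. Therefore $\nu$ bounds both $\|u^i\|$ and the routed length at the start of the call.

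By (1), $\operatorname{opt}(g)=m^{O(1)}$. For large $C$, a motion of level $d$ consequently changes each $f_e$ by at most $\theta^2$.

LEMMA 3.2 *At all times $|\ell_ef_e-1|\le\kappa/(4\alpha)$. Any value $f_e$ or $u^i_e$ can be obtained in amortized time $m^{o(1)}$.*

*Proof.* While $e$ is not refreshed, it is not reported. The contribution of each structure to $\ell_ef_e$ therefore varies by at most $2\sigma$. A push of CENTRE in progress adds at most $\sigma$.

Consider a moment of a motion. Let $i$ be the first level whose active call does not contain the last refresh of $e$.

- If there is no such level, the motion has level $d$, and it contributes at most $\theta$.
- If $i=0$, the last refresh took place outside MOVE, because of the extra refreshes that end each phase. Since then $e$ has been in no set $F$. All its changes are unreported contributions of the $d+2$ structures.
- If $i>0$, then $e$ belonged to $F$ in that call and passed both tests. Its error at that point and the contribution of $u^i$ are at most $\sigma$ each. It belongs to no set $F$ of the descendant calls, so all its other changes are unreported contributions.

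Between motions only CENTRE contributes. The error is thus at most $(2d+8)\sigma=\kappa/(4\alpha)$.

To evaluate $f_e$, record it and the readings of the structures whenever $e$ is tested or refreshed, and add the contributions just listed. For each $\mathcal D_i$, keep a duplicate that repeats its operations only up to the start of the current call of level $i$. The difference of the two readings is $\delta r_e$. These differences and the active sets $F$ determine $u^i_e$ and the contributions of unfinished calls. ■

THEOREM 3.3 *In a strongly connected uncapacitated network satisfying assumptions 1 and 2, with real supplies and integer costs of absolute value $m^{O(1)}$, SUPPLY SCALING finds integral optimal potentials deterministically in $m^{1+o(1)}$ time.*

*Proof.* Define

$$\Phi=\sum_{e\text{ remaining}}(s^*_ef_e-\ln f_e)-(\text{number of contracted arcs})\ln(2M).$$

Initially $\Phi=O(m\log m)$, and always $\Phi\ge-m\ln(2M)$. We bound three quantities:

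- $Z$, the sum of all decreases of $\Phi$;
- $\mu$, the sum over the arcs of the total variation of $\ln f_e$;
- $V$, the sum of $\delta\nu$ over all calls.

*The state after CENTRE.* No cycle has ratio below $-\kappa$. Shortest path potentials therefore give a reduced cost vector $s$ that vanishes on contracted arcs and satisfies $|s_e-\ell_e|\le\kappa\ell_e$ elsewhere. By Lemma 3.2, during every motion and at the start of every call,

$$|s_ef_e-1|\le2\kappa.\tag{3}$$

The vector $s-s^*$ consists of potential differences in the contracted network, and $s^*\cdot f^*=0$. Hence

$$\|\partial h-\tau v\|_1=O(m^3\theta)\quad\Longrightarrow\quad (s-s^*)\cdot h=\tau\,s\cdot f^*+O(m^{-3}).\tag{4}$$

*Changes of $\Phi$.* A motion adds at most $2\delta\nu+O(m\theta)$ to $\mu$. Indeed, its lengths differ from those at the start of its call only if the level is $d$.

During a motion with velocity $u$, the derivative of $\Phi$ is

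$$(s^*-s)\cdot u+\sum_e(s_ef_e-1)\,u_e/f_e .$$

By (4), the first term is at most $O(m^{-3})$, since $s\cdot f^*\ge0$. By (3), all motions together raise $\Phi$ by $O(\kappa V+1)$.

A push of CENTRE adds $O(\sigma)$ to $\mu$ and, by Lemma 3.2, lowers $\Phi$ by at least $\kappa\sigma/(2\alpha)$. Raising a flow to $\theta$ lowers $\Phi$ by at least half of what it adds to $\mu$. A contraction does not raise $\Phi$. Consequently

$$Z=O(m\log m+\kappa V),\qquad \mu=O(1+V+\alpha Z/\kappa).\tag{5}$$

*The cost of routing.* Consider a call starting at multiplier $t$, with flow $f$ and barrier value $\Phi$. Routing $g$ by $f^*/\Delta$ and correcting the rounding error gives

$$\operatorname{opt}(g)\le 2\,s\cdot f^*/\Delta+O(m^{-3}).$$

Let $f^0,\Phi^0$ be the values at the last moment with multiplier $t-\delta/(2\Delta)$. Put $\rho_e=f^0_e/f_e$. Arcs contracted in between contribute nonnegatively to $\Phi^0-\Phi$. Using $\rho-1\ge\ln\rho$, (1), (3) and (4), we get

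$$\begin{aligned}\Phi^0-\Phi&\ge(s^*-s)\cdot(f^0-f)+\sum_e\big(s_ef_e(\rho_e-1)-\ln\rho_e\big)\\&\ge\frac{\delta}{2\Delta}\,s\cdot f^*-2\kappa\sum_e|\ln\rho_e|-O(m^{-3}).\end{aligned}$$

For calls of a fixed level, the intervals $[t-\delta/(2\Delta),t]$ have disjoint interiors. This also holds across phases, because $\Delta$ at least halves. Summing over one level and using (5),

$$\sum\delta\operatorname{opt}(g)=O(Z+\kappa\mu+1)=O\big(\alpha(m\log m+\kappa V)\big).$$

The durations of the children of a call sum to at most its own duration. So (2) yields

$$V\le(d+1)\beta^{d+1}\,O\big(\alpha(m\log m+\kappa V)\big).$$

The coefficient of $V$ on the right is $O(\alpha/\beta)<1/2$. Thus $V$, $Z$ and $\mu$ are $m^{1+o(1)}$, and $\Phi\le m^{1+o(1)}$ throughout.

*Contractions.* Every remaining arc satisfies $s^*_ef_e\le\Phi+m\ln(2M)<M$. Since $s^*$ is integral and nonnegative, the next arc to be contracted also has $s^*_e=0$.

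*Time.* Apart from the corrected entry, $g(x)\neq0$ only when $\theta\le|v(x)|/\Delta\le m^{O(1)}$, by (1). Each of the fewer than $2n$ nodes that ever exist has this property in $O(\log m)$ phases. This is Orlin's counting argument. There are therefore $O(n\log m)$ phases and nonzero entries altogether. A heap and binary search produce these entries.

CENTRE makes $O(\alpha Z/(\kappa\sigma))$ pushes. Reports are paid for by the length pushed. The two tests fail $O((\mu+V)/\sigma)$ times. The extra refreshes at most double the count, so there are $m^{1+o(1)}$ refreshes.

A call has children only if it has itself refreshed an arc, and a refresh contributes to at most $Rd$ sets $F$. Lemma 3.1 now bounds the total time by $m^{1+o(1)}$. In particular, the limit $m^2$ is never reached.

At the end all contracted nodes have zero supply. The dual objective $\sum v(x)\pi(x)$ is then the same for all potentials that make the contracted arcs tight, and these include optimal ones. Any such potentials with $b^\pi\ge0$ are optimal. One integer shortest path computation finds them. ■

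## 4. The sparsifying algorithm for real costs

With real costs, the potentials may need correction at many different scales. We make most corrections in networks with few arcs.

A node with more than $q$ successors has a successor outside any set of $q$ exceptional nodes. Henzinger, King and Warnow (1999) and Chatterjee and Henzinger (2014) use such degree arguments to find small components. Here the exceptional nodes are those whose potentials we have estimated badly. Random forests keep their number small at all levels of the recursion.

### 4.1. Approximate potentials

Fix a node $r$. Join it to every other node, in both directions, by arcs of cost $1+\sum_e|b_e|$. No optimal flow of the original problem, extended in this way, uses these arcs.

Add a sufficiently small $\eta>0$ to every supply except $v(r)$, and subtract $(n-1)\eta$ from $v(r)$. This is implemented symbolically, with lexicographic comparisons. Now

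$$v(S)\ne0\quad\text{for every nonempty proper subset }S\subset N.\tag{6}$$

In particular, every feasible flow has connected spanning support. All networks below have node set $N$ and these supplies. We discard loops and keep only the cheapest of parallel arcs.

Adapting a notion of Tardos (1985), call $\pi$ *$\varepsilon$-optimal* for a network $H$ if $b^\pi\ge-\varepsilon$ on all its arcs and the arcs with $b^\pi\le\varepsilon$ support a feasible flow. Let $\varepsilon_H(\pi)$ be the least such $\varepsilon\ge0$, or $\infty$ if there is none. Write $\operatorname{osc}p=\max p-\min p$, and let $|H|$ be the number of arcs of $H$.

LEMMA 4.1 *If $\pi$ and $\pi'$ are $\varepsilon$-optimal for $H$, then $\operatorname{osc}(\pi-\pi')\le2n\varepsilon$.*

*Proof.* Otherwise the sorted values of $\pi-\pi'$ have a gap larger than $2\varepsilon$. Let $S$ be the set above the gap. Arcs entering $S$ have $b^\pi>\varepsilon$, so $v(S)\ge0$. Arcs leaving $S$ have $b^{\pi'}>\varepsilon$, so $v(S)\le0$. This contradicts (6). ■

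LEMMA 4.2 *In time $(n+|H|)^{1+o(1)}$ one can compute $\varepsilon=\varepsilon_H(\pi)$ and, if $0<\varepsilon<\infty$, potentials $\mathrm{HALVE}(\pi)$. These are $(\varepsilon/2)$-optimal whenever $H$ has $\lambda$-optimal potentials with $\lambda\le\varepsilon/(32n)$.*

*Proof.* To test whether a set of arcs supports a feasible flow, give them cost $0$ and add arcs of cost $1$ to and from $r$. Apply Theorem 3.3 and test whether the optimal value is zero. Binary search among the reduced costs then gives $\varepsilon$.

Let $\omega=\varepsilon/2^k$, where $16n\le2^k<32n$. Form a network from the arcs with $b^\pi\le4n\varepsilon$, with costs $\omega(\lceil b^\pi/\omega\rceil+1)$. Add arcs of cost $4n\varepsilon$ to and from $r$. In units of $\omega$, the costs are integers of size $O(n^2)$, found by binary search.

If there is a negative cycle, return $\pi$. Otherwise obtain optimal potentials $p$ from Theorem 3.3 and return $\pi+p$.

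Let $\pi'$ be $\lambda$-optimal for $H$, with $\lambda\le\omega$. By Lemma 4.1, $\pi'-\pi$ gives nonnegative reduced costs in the new network and is $3\omega$-optimal there. Hence $\operatorname{osc}(\pi+p-\pi')\le6n\omega$. So $\pi+p$ is $(\lambda+6n\omega)$-optimal for $H$, and $\lambda+6n\omega\le\varepsilon/2$. ■

### 4.2. Links and random forests

Fix optimal potentials $\pi^*$ of the perturbed input. They are used only in the analysis.

A *link* is an ordered pair of nodes with a real cost. It need not be an arc. Reversing a link negates its cost, and concatenating links adds their costs. The *defect* of a link $e$ is $|b^{\pi^*}(e)|$. Thus a link of small defect tells us a difference of optimal potentials accurately.

Suppose some edges of a multigraph are *preferred*. The *random forest* of an edge set $Y$ is built greedily. It takes the preferred edges of $Y$ first, then the others in uniformly random order, skipping edges that close a cycle. The next lemma is related to the sampling lemma of Karger, Klein and Tarjan (1995).

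LEMMA 4.3 *Let $\Gamma$ be a multigraph with $n^{O(1)}$ edges, each having a defect. Let $\Gamma(\tau)$ be its set of edges of defect at most $\tau$. Suppose the preferred edges span every component, and at most $k$ of them have defect above $\lambda$.*

*There is a nondecreasing right-continuous step function $\psi$ on $[\lambda,\infty)$, of total increase $O(k\log n)$, with the following property. If $\lambda\le\tau\le\tau'$ and $\Gamma(\tau)\subseteq Y\subseteq\Gamma(\tau')$, the random forest of $Y$ has, in expectation, at most $\psi(\tau')-\psi(\tau)$ edges of defect above $\tau$.*

*Proof.* Let $P$ be the preferred edges of $Y$. Let $Y_\rho$ contain each other edge of $Y$ independently with probability $\rho$. With $B=2+\ln|\Gamma|$, and with rank meaning the size of a spanning forest, put

$$\varphi(Y)=B|P|+\int_0^1\mathbb E\big[\operatorname{rank}(P\cup Y_\rho)-\operatorname{rank}P\big]\,\frac{d\rho}{\rho}.$$

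An edge $e\notin P$ is selected with probability

$$\int_0^1\Pr\big[e\in Y_\rho\text{ and }e\text{ is a bridge of }P\cup Y_\rho\big]\,\frac{d\rho}{\rho}.$$

Deleting a set of edges lowers the rank by at least the number of bridges in it. Hence deleting non-preferred edges lowers $\varphi$ by at least the expected number of them selected.

Deleting a preferred edge changes the expectation in $\varphi$ by at most $\Pr[Y_\rho\ne\emptyset]\le\min(1,\rho|\Gamma|)$. It changes the integral by at most $B-1$, and so lowers $\varphi$ by at least one.

Thus $\varphi$ is monotone. Put $\psi(\tau)=\varphi(\Gamma(\tau))$. Deleting $Y\setminus\Gamma(\tau)$, with the non-preferred edges first, proves the expectation bound.

For $Y\supseteq\Gamma(\lambda)$, the expectation in $\varphi$ is at most $k\min(1,\rho|\Gamma|)$. The total increase is therefore at most $2Bk$. ■

A *frame system* consists of a forest of links on a set of nodes called *centres*, together with at most one *anchor* for each node of $N$. An anchor is a link from that node to a centre. A node's role as a centre is separate from its own anchor.

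The nodes anchored to one tree form a *frame*. An arc is *inner* if its ends lie in the same frame, and *outer* otherwise.

### 4.3. The recursion

Put $K=2^{\lceil\sqrt{\log n}\rceil}$ and $q_i=n/K^i$. Let $D$ be the first index with $q_D<1$, so that $D=O(\sqrt{\log n})$.

A call of level $i<D$ receives a network $H$ with at most $9Dnq_i$ arcs, a spanning tree $T$ of links, and a frame system $\mathcal F_h$ for each $i<h<D$. It is *$\lambda$-valid* if:

- (V1) $\pi^*$ is $\lambda$-optimal for $H$;
- (V2) at most $q_i$ links of $T$ have defect above $\lambda$;
- (V3) in each $\mathcal F_h$, at most $q_i$ anchors and at most $q_i/(2q_h)$ forest links have defect above $\lambda$;
- (V4) at most $4inq_h$ arcs of $H$ are outer for $\mathcal F_h$.

A call of level $D$ receives only $T$, and only (V2) applies.

At the start of a call, for each $h$, every node is put in a set $Z_h$ of new centres independently with probability $\min(1,3\ln n/q_h)$. The *options* of a node are its old anchor and its inner arcs, in either direction, to $Z_h$. We use three kinds of multigraph.

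1. **For the tree.** The edges are the links of $T$, which are preferred, and the arcs of $H$.
2. **For the anchors of system $h$.** Each node is joined to one auxiliary vertex by an edge for each of its options. Old anchors are preferred.
3. **For the forest of system $h$.** The vertices are the old and new centres. The preferred edges are the old forest links and the old anchors of the new centres. The other edges are the walks formed by an option of $x$, an inner arc $(x,y)$ and an option of $y$. For Lemma 4.3, such a walk has the largest defect of its three links.

In each case the preferred edges span all components. In the third case this holds because both ends of a walk are connected by preferred edges to the same old tree.

Given $\pi$ with $\varepsilon=\varepsilon_H(\pi)$, a link is *live* if $|b^\pi|\le8n\varepsilon$. A walk is live if its three links are. The random forests of the live edges give a new tree $T'$ and new frame systems $\mathcal F'_h$, each selected walk becoming one link. The tree $T'$ is spanning by (6).

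The procedure SPARSIFY uses $\mathcal F'_{i+1}$ and $q=q_{i+1}$. Choose a centre $z$, the *hub*, in each tree and give it value $0$. Extend the values to the centres by making forest links tight. Then give each anchored node the value $a(x)$ that makes its anchor tight.

```
PROCEDURE SPARSIFY;
BEGIN
  H' := the arcs of H with |b^π| ≤ 4nε;
  sort the inner arcs of H' by |b(x,y) − a(x) + a(y)|;
  call all but the ⌊3nq⌋ largest of them small;
  FOR each anchored node x, with hub z, DO
  BEGIN
    IF more than q small arcs leave x THEN add (x,z) with cost a(x);
    IF more than q small arcs enter x THEN add (z,x) with cost −a(x);
  END;
  delete each small arc (x,y) for which (x,z) and (z,y) were added;
END;

ALGORITHM SOLVE(i, H, T, (ℱ_h));
BEGIN
  IF i = D THEN return potentials that make T tight;
  draw the sets Z_h;  π := 0;
  I times DO
  BEGIN
    ε := ε_H(π);  IF ε = 0 or ε = ∞ THEN return π;
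    draw T' and the systems ℱ'_h from the live edges;
    IF i+1 < D THEN SPARSIFY ELSE H' := ∅;
    IF |H'| ≤ 9Dn q_(i+1)
      THEN π' := SOLVE(i+1, H', T', (ℱ'_h : h > i+1))
      ELSE π' := π;
    π := whichever of π, π', HALVE(π) has the least ε_H;
  END;
  return π;
END.
```

Here $I=\lceil C'K\log^4n\rceil$ for a large constant $C'$.

We say the sets $Z_h$ of a $\lambda$-valid call are *good* if, for every $h$:

- For every node $x$ and threshold $\tau$, if inner arcs of defect at most $\tau$ join $x$ to more than $q_h$ nodes, then one of those nodes is in $Z_h$.
- Only $O((q_i/q_h)\log n)$ nodes of $Z_h$ have an old anchor of defect above $\lambda$.

The first condition concerns only the first $\lfloor q_h\rfloor+1$ neighbours of each node in order of defect. The sets are drawn after the input of the call is fixed. A union bound and Chernoff's bound therefore show that they are good with probability at least $3/4$.

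LEMMA 4.4 *Consider an iteration of a $\lambda$-valid call with good sets. Let $\lambda\le\tau\le\varepsilon$ and $q=q_{i+1}$. Suppose that the number of selected edges of defect above $\tau$ is at most $q$ for the tree, at most $q$ for each set of anchors, and at most $q/(2q_h)$ for the forest of each system $h$. Suppose also that at most $nq$ arcs of $H$ have defect in $(\tau,10n\varepsilon]$. Then the recursive call is made and is $19n\tau$-valid.*

*Proof.* By Lemma 4.1, reduced costs under $\pi$ and $\pi^*$ differ by at most $2n\varepsilon$. Hence

$$\text{defect}\le6n\varepsilon\ \Longrightarrow\ \text{live}\ \Longrightarrow\ \text{defect}\le10n\varepsilon.\tag{7}$$

The arcs kept by the first line of SPARSIFY have defect at most $6n\varepsilon$. They include all arcs of defect at most $\lambda$.

Conditions (V2) and (V3) follow from the hypotheses, since concatenation at most triples the defect. This settles the case $i+1=D$, so assume $i+1<D$.

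*Condition (V4).* Take a kept arc that was inner for $\mathcal F_h$. If both ends have new anchors, it forms a live walk with them, so it is inner for $\mathcal F'_h$.

A node without a new anchor has no live option. By (7) and goodness, it meets at most $2q_h$ kept arcs that were inner. There are also at most $2n\le2nq_h$ hub arcs. The number of outer arcs thus grows by at most $4nq_h$.

*Size.* A surviving small arc has a tail with at most $q$ outgoing small arcs, or a head with at most $q$ incoming ones. There are at most $2nq$ such arcs. With the preceding count,

$$|H'|\le4(i+1)nq+3nq+2nq\le9Dnq.$$

*Condition (V1).* For $h=i+1$ we have $q/(2q_h)=1/2$. So every forest link of $\mathcal F'_{i+1}$ has defect at most $3\tau$.

For a node $x$ with hub $z$, put $\xi(x)=\pi^*(x)-\pi^*(z)-a(x)$. Then $|\xi(x)|\le3n\tau$, except for at most $q$ nodes whose anchors have defect above $\tau$. An inner arc satisfies

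$$b^{\pi^*}(x,y)=b^a(x,y)-\xi(x)+\xi(y).\tag{8}$$

At most $2nq$ arcs meet exceptional nodes, and at most $nq$ kept arcs have defect above $\tau$. All other kept inner arcs have $|b^a|\le7n\tau$. Since the $\lfloor3nq\rfloor$ largest were set aside, every small arc satisfies this bound.

Under $\pi^*$, the hub arcs $(x,z)$ and $(z,y)$ have reduced costs $-\xi(x)$ and $\xi(y)$. If $(x,z)$ was added, a small arc leads from $x$ to a non-exceptional node. Then (8) and (V1) for $H$ give $-\xi(x)\ge-11n\tau$. Symmetrically, $\xi(y)\ge-11n\tau$ if $(z,y)$ was added.

Take a feasible flow of $H$ on arcs of defect at most $\lambda$. Redirect the flow of each deleted small arc through its hub. By (8), the two reduced costs on this detour sum to at most $8n\tau$. Each is therefore at most $19n\tau$. Thus $\pi^*$ is $19n\tau$-optimal for $H'$. ■

LEMMA 4.5 *Put $\Lambda_i=n(40n^2)^{D-i}$. With probability at least $1/2$, a $\lambda$-valid call of level $i$ returns $\pi$ with $\operatorname{osc}(\pi-\pi^*)\le\Lambda_i\lambda$.*

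*Proof.* We use downward induction. At level $D$, every link of $T$ has defect at most $\lambda$, and the claim follows.

Let $i<D$ and condition on good sets. Apply Lemma 4.3 to the multigraphs of the call, and define on $[\lambda,\infty)$

$$\Psi(\tau)=\psi_{\rm tree}(\tau)+\sum_h\big(\psi_{{\rm anchors},h}(\tau)+2q_h\psi_{{\rm forest},h}(\tau)\big)+\frac{|H(\tau)|}{n},$$

where $H(\tau)$ consists of the arcs of defect at most $\tau$. By (V2), (V3), goodness and the size of $H$, the total increase of $\Psi$ is $O(Dq_i\log^2n)$.

Put $E=20n\Lambda_{i+1}$, and say the call has *finished* once $\varepsilon\le E\lambda$. Since $\varepsilon$ never increases, Lemma 4.1 then gives the required bound $2nE\lambda=\Lambda_i\lambda$. Until then, Lemma 4.2 shows that each iteration at least halves $\varepsilon$.

Consider an iteration before the call has finished. Let $\tau\ge\lambda$ be least such that

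$$\Psi(10n\varepsilon)-\Psi(\tau)\le q_{i+1}/2.\tag{9}$$

We claim that, conditional on the past, the iteration ends with $\varepsilon_H(\pi)\le E\tau$ with probability at least $1/4$. This is immediate if $\tau>\varepsilon$.

Otherwise count the selected edges of defect above $\tau$, giving forest edges of system $h$ weight $2q_h$. By (7), (9) and Lemma 4.3, the expected count is at most $q_{i+1}/2$. With probability at least $1/2$ it is at most $q_{i+1}$. The last term of $\Psi$ supplies the remaining hypothesis of Lemma 4.4.

By induction, the recursive call then succeeds with probability at least $1/2$. Its output is $(\lambda+19n\Lambda_{i+1}\tau)$-optimal for $H$, which proves the claim.

Suppose this event occurs. If $\tau=\lambda$, the call has finished. Otherwise, after $\lceil\log_2(10nE)\rceil+1=O(D\log n)$ more iterations, either it has finished or $\lambda\le10n\varepsilon<\tau$. In the latter case, the minimality of $\tau$ shows that $\Psi(10n\varepsilon)$ has fallen by more than $q_{i+1}/2$.

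Such a fall can occur only $O(KD\log^2n)$ times. The expected number of iterations needed to finish is thus $O(KD^2\log^3n)=O(K\log^4n)$. For large $C'$, the call finishes with conditional probability at least $3/4$. Finally, $(3/4)^2>1/2$. ■

THEOREM 4.6 *For an uncapacitated network on $n$ nodes with real costs and supplies, satisfying assumptions 1 and 2 and having no parallel arcs, a minimum cost flow and optimal potentials can be found in $n^{2+o(1)}$ expected time. The output is always correct. For rational data, all intermediate numbers have polynomial encoding length.*

*Proof.* Call SOLVE at level $0$ on the perturbed network, with any spanning tree of links. In every frame system, use the single centre $r$ and anchor every node to it by a link of cost zero.

Since $q_0=n$, this call is $0$-valid. By Lemma 4.5 it returns optimal potentials with probability at least $1/2$. We check them by Lemma 4.2 and start again if necessary.

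*Drawing the forests.* The tree and anchors are drawn directly. The walks are too numerous to list, so we sample them.

Label the current forest components by binary numbers. For each node and bit position, count its live options whose centres have that bit equal to $0$, and those with it equal to $1$. These counts give, for each live inner arc, the number of pairs (walk, bit) in which the labels of the walk's ends differ.

Sample such a pair uniformly. Accept its walk with probability one over the number of differing bits. This yields a uniform walk between different components, in polylogarithmic expected time.

Add accepted walks greedily, and recompute the counts after every $4n$ of them. Each added walk is uniform among those then joining different components, as in the random forest. While half of the counted walks still join different components, an accepted walk is added with probability at least $1/2$. Fewer than $n$ can be added, so each round halves their number with probability at least $1/2$. The expected time is $(n+|H|)\log^{O(1)}n$.

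*Total time.* Valid or not, an iteration of level $i$ takes $nq_i\,n^{o(1)}$ expected time outside its recursive call. There are at most $I^{i+1}$ such iterations. Each call of level $D$ takes $O(n)$ time. The total is at most

$$\sum_{i<D}I^{i+1}\,\frac{n^{2+o(1)}}{K^i}\le DK\big(O(\log^4n)\big)^{D}\,n^{2+o(1)}=n^{2+o(1)}.$$

*The flow.* Keep the arcs that are tight for the potentials found. Give them the distinct costs $2,4,8,\dots$ and find optimal potentials again.

No undirected cycle has signed cost zero, so the newly tight arcs form a forest. This forest supports a feasible flow, which is determined by the supplies and is computed from the leaves inward.

That flow is nonnegative for all sufficiently small $\eta>0$, hence also for $\eta=0$. By Theorem 1.1 it is optimal for the original costs, and so it uses none of the artificial arcs.

Finally, one attempt performs polynomially many operations on real numbers. Over a common denominator, each addition, subtraction or halving adds $O(1)$ bits. ■

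## 5. Conclusions and remarks

We have solved the uncapacitated minimum cost flow problem with real data in $n^{2+o(1)}$ expected time. For dense networks this improves Orlin's bound by a factor $n^{1-o(1)}$ and is optimal up to the subpolynomial factor. It covers the transportation problem, and thus exact optimal transport between two distributions on $n$ points with an arbitrary real cost matrix.

Lower bounds on the arcs can be absorbed in the supplies. An arc with a finite real capacity can be replaced by one new node and two uncapacitated arcs. A problem with $k$ capacitated arcs and a finite optimum is therefore solved in $(n+k)^{2+o(1)}$ expected time.

The method gives no improvement for networks with $O(n)$ arcs, or when most arcs are capacitated. SPARSIFY uses the absence of capacities, because a single arc to a well estimated node must bound the potential of its other end. We leave open whether $n^{2+o(1)}$ time is possible with real capacities on all arcs. The subpolynomial factors are large, and we make no claim about practical performance.
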